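# Duality for Strongly Bounded Controlled Linear Programs: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Controlled Linear Programming Problem (CLPP), a controller keeps one monotone constraint for each of its variables, trying to make $\max\sum x_i$ large. The central theorem of Björklund, Svensson, and Vorobyov concerns *strongly bounded* instances. In these, every stable strategy is optimal, and the primal and dual values agree unless both problems are infeasible. We derive this theorem from two lemmas of a few lines each. The proof uses no strategy iteration, optimal counterstrategies, or matrix inversion.

Certificates for both answers to the decision problem follow, as does a randomized subexponential algorithm when strong boundedness survives the deletion of optional constraints. The original report also claims NP ∩ coNP-membership for all integer and all rational univariate instances. We show that both classes are NP-complete, so these two claims fail unless NP = coNP.

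## Contents

1. Introduction
2. Controlled Linear Programs
3. Tightness of Optima
4. Duality and Optimality of Stable Strategies
5. A Subexponential Algorithm
6. NP-Completeness of Integer and Univariate Systems
7. Conclusions

## 1 Introduction

Many infinite games on graphs can be written as linear programs in which one player chooses which constraints to keep. The *Controlled Linear Programming Problem* [1, 2] is the general form of this choice. It covers parity, mean payoff, discounted payoff, and simple stochastic games.

When is a locally optimal choice globally optimal, and when can the opponent certify this? Björklund, Svensson, and Vorobyov answer both questions for strongly bounded instances, by the Strong Duality Theorem and its companions [2, Theorem 4.10, Lemma 4.9, Corollary 4.7]. We take these together as their main theorem, since it is the basis of their optimality conditions and algorithms.

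The original proof shows that attractive switches are profitable, obtains optimal counterstrategies from the Farkas lemma, and establishes a minimax principle. It then analyzes flat and anti-attractive switches separately, and runs strategy improvement to termination. A nonsingularity lemma is used to make attractiveness well defined.

In this paper we replace all of this by two observations.

1. An optimal point of the primal or of the dual is feasible for both (Lemma 3.1).
2. If a primal point exceeds a dual point in some coordinate, the positive part of their difference is a direction of unboundedness (Lemma 4.1).

Theorem 4.2 follows at once. It allows real data, and it assumes boundedness only for admissible pairs of strategies, exactly as in [2, Definition 4.1]. The only outside fact used is that a linear program with a finite value attains it. The equality of values excludes one degenerate case, in which neither player has an admissible strategy and the equality is false.

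**Fixed Points and Max–Min Equations.** The step from $z$ to $F(z)$ in Lemma 3.1 is the one in Tarski's fixed point theorem [11]. Combining an extremal subsolution with a comparison principle is Perron's method, which Salgado and Zhang [9] apply to discrete Isaacs equations that satisfy a maximum principle. Max–min equations are also known to have unique solutions when all strategy pairs give monotone matrices [4], or under a halting condition on all convex combinations of the strategy matrices [5]. Those hypotheses concern every pair of strategies, whereas strong boundedness says nothing about inadmissible pairs.

**Novelty.** The general scheme is thus classical. Taking a positive part is not new either: it is applied to a kernel vector in [2, Lemma 6.2]. Our simplification is to apply it to the difference of a primal and a dual point, which gives the comparison principle directly from the definition of strong boundedness.

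We also make two corrections. The recursive algorithms of [2] need stable strategies to be optimal in subinstances, which strong boundedness alone does not ensure (Section 5). The membership claims [2, Theorems 7.1 and 7.8] each imply NP = coNP, by a reduction that is new to our knowledge (Section 6). The proof of the main theorem is independent of both sections.

## 2 Controlled Linear Programs

The definitions are those of [2]. Inequalities and maxima of vectors are taken coordinatewise.

### 2.1 Primal and Dual

An instance $S$ has real variables $x_1,\dots,x_N$, some of which are *controlled*. Each $x_i$ has a finite nonempty set of constraints
$$x_i\le p^Tx+w,\qquad p\ge 0,\quad w\in\mathbb R .$$
These are called *optional* if $x_i$ is controlled and *compulsory* otherwise. The dual $S^d$ has all inequalities reversed.

A strategy $\sigma$ of MAX selects one constraint for each controlled variable. A strategy $\tau$ of MIN selects one for each uncontrolled variable. Fixing a strategy deletes that player's unselected constraints. This gives the systems $S(\sigma)$, $S^d(\tau)$, $S(\sigma,\tau)$, and $S^d(\sigma,\tau)$.

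For such a system, $opt$ denotes the supremum of $1^Tx$ in the primal case and the infimum in the dual case, with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. The two values of the instance are
$$opt(S)=\max_\sigma opt(S(\sigma)),\qquad opt(S^d)=\min_\tau opt(S^d(\tau)).$$
Each is the best of finitely many linear programs, so each is attained when finite.

### 2.2 Admissibility, Strong Boundedness, Stability

A strategy $\sigma$ is *admissible* if $S(\sigma)$ is feasible, and $\tau$ is admissible if $S^d(\tau)$ is feasible.

**Definition 2.1 (Strong Boundedness)** *$S$ is* strongly bounded *if $opt(S(\sigma,\tau))<+\infty$ and $opt(S^d(\sigma,\tau))>-\infty$ whenever $\sigma$ and $\tau$ are both admissible.*

**Definition 2.2 (Attractiveness, Stability)** *Let $z$ be an optimal point of $S(\sigma)$. An optional constraint is* attractive *if its right-hand side at $z$ exceeds that of the constraint selected by $\sigma$ for the same variable. If no constraint is attractive, $\sigma$ is* stable.

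The point $z$ is unique, because the maximum of two feasible points is feasible. A strategy of value $+\infty$ is trivially optimal. We count it as stable, with no attractive constraints.

### 2.3 Operator Notation

Let $F_i(x)$ be the largest right-hand side for $x_i$ if $x_i$ is controlled, and the smallest otherwise. The coefficients are nonnegative, so $x\le y$ implies $F(x)\le F(y)$. By definition,
$$
\begin{aligned}
x\le F(x)&\iff x\text{ satisfies }S(\sigma)\text{ for some }\sigma,\\
y\ge F(y)&\iff y\text{ satisfies }S^d(\tau)\text{ for some }\tau .
\end{aligned}\tag{1}
$$
Call such an $x$ a *primal point* and such a $y$ a *dual point*. Then $opt(S)$ maximizes the coordinate sum over primal points, and $opt(S^d)$ minimizes it over dual points.

## 3 Tightness of Optima

The first lemma holds for every instance. In particular it applies to $S(\sigma)$, which is an instance in its own right.

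**Lemma 3.1 (Tightness)** *Every optimal primal or dual point $z$ satisfies $z=F(z)$.*

**Proof.** From $z\le F(z)$ we get $F(z)\le F(F(z))$. So $F(z)$ is a primal point above $z$. Its coordinate sum cannot exceed that of $z$, hence $F(z)=z$. For the dual, reverse the inequalities. □

## 4 Duality and Optimality of Stable Strategies

### 4.1 Comparison

The second lemma is the only place where strong boundedness is used.

**Lemma 4.1 (Comparison)** *In a strongly bounded instance, $x\le y$ for every primal point $x$ and every dual point $y$.*

**Proof.** Choose $\sigma$ for $x$ and $\tau$ for $y$ by (1). Both are admissible. The system $S(\sigma,\tau)$ has one constraint per variable, so it reads $u\le Pu+w$ for a square matrix $P\ge0$. We have $x\le Px+w$ and $y\ge Py+w$.

Put $d=\max(x-y,0)$. Then
$$Pd\ge P(x-y)\ge x-y\qquad\text{and}\qquad Pd\ge0,$$
so $Pd\ge d$. Therefore $x+\lambda d$ satisfies $S(\sigma,\tau)$ for every $\lambda\ge0$. Since $d\ge0$ and $opt(S(\sigma,\tau))<+\infty$, we must have $d=0$. □

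### 4.2 The Main Theorem

**Theorem 4.2** *Let $S$ be strongly bounded.*

1. *(Weak duality) $opt(S(\sigma))\le opt(S^d(\tau))$ for all $\sigma$ and $\tau$.*
2. *(Strong duality) $opt(S)=opt(S^d)$, provided at least one player has an admissible strategy.*
3. *(Stability implies optimality) Every stable strategy is optimal.*

**Proof.** 1. If either system is infeasible, the inequality is trivial. Otherwise sum the coordinates in Lemma 4.1.

2. Part 1 gives $opt(S)\le opt(S^d)$. If either value is finite, it is attained at a point that is both primal and dual, by Lemma 3.1. This gives the reverse inequality. If both values are infinite, they can differ only when $opt(S)=-\infty$ and $opt(S^d)=+\infty$, which is the excluded case.

3. Let $\sigma$ be stable with finite value, attained at $z$. By Lemma 3.1, $z$ is fixed by the operator of $S(\sigma)$. Stability says that this operator agrees with $F$ at $z$. So $z$ is a dual point of $S$, and by Lemma 4.1 it dominates every primal point. □

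This completes the proof of the main theorem.

**Remark.** The proviso in part 2 is tacit in [2] and cannot be removed. The instance $\{x\le x-1,\ y\le y+1\}$ is vacuously strongly bounded, and its two values are $-\infty$ and $+\infty$. Ordinary linear programming duality has the same exception. □

**Corollary 4.3** *Under the promise that $S$ is rational, strongly bounded, and has an admissible strategy for some player, deciding whether $opt(S)>k$ for rational $k$ is in NP ∩ coNP.*

**Proof.** A YES-witness is a $\sigma$ with $opt(S(\sigma))>k$. By strong duality, a NO-witness is a $\tau$ with $opt(S^d(\tau))\le k$. Checking either means solving one rational linear program, which takes polynomial time [10]. □

### 4.3 Discounted and Zero-Loop-Free Systems

Two classes account for the applications to games. An instance is *discounted* if the coefficients in each right-hand side sum to less than 1. It is *zero-loop-free* if all its constraints have the form $x_i\le x_j+w$ or $x_i\le w$, and the corresponding edges $i\to j$ of weight $w$ form no simple cycle of weight zero.

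**Proposition 4.4** *Discounted instances and zero-loop-free instances are strongly bounded.*

**Proof.** In the discounted case, let $\delta<1$ bound the coefficient sums and let $W$ bound all $|w|$. If a solution of $S(\sigma,\tau)$ has largest coordinate $\mu>0$, then $\mu\le\delta\mu+W$. So all coordinates are at most $W/(1-\delta)$. The dual is symmetric.

In the zero-loop-free case, let $\sigma,\tau$ be admissible. Then $S(\sigma,\tau)$ and $S^d(\sigma,\tau)$ are both feasible. Summing their constraints around a cycle would show that its weight is both nonnegative and nonpositive. Hence the selected edges form no cycle. Following them from any variable leads to a constant, which bounds that variable in both systems. □

Theorem 4.2 therefore contains [2, Theorems 4.13 and 4.14]. In [2] the second class is treated as lying outside the strongly bounded case, and receives a separate proof by potential transformations. That proof is unnecessary, because Definition 2.1 concerns admissible pairs only.

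## 5 A Subexponential Algorithm

For completeness we derive the algorithmic consequence. The algorithm and the counting argument are those of Matoušek, Sharir, and Welzl [8], closely related to Kalai's [6] and adapted to the CLPP in [2].

### 5.1 Randomized Switching

Regard a strategy of MAX as a set of optional constraints. A set $G$ of optional constraints containing a strategy defines a *subinstance*, in which all compulsory constraints are kept. Write $v(G)$ for its primal value. For an admissible $\sigma\subseteq G$, define the following procedure.

**Algorithm 1:** SOLVE$(G,\sigma)$

1. If $G=\sigma$, return $\sigma$.
2. Choose $h\in G\setminus\sigma$ uniformly at random, and let $\sigma'=$ SOLVE$(G\setminus\{h\},\sigma)$.
3. If $h$ is not attractive for $\sigma'$, return $\sigma'$.
4. Obtain $\sigma''$ from $\sigma'$ by putting $h$ in place of the constraint $g$ for the same variable. Return SOLVE$(G\setminus\{g\},\sigma'')$.

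**Theorem 5.1** *Let $S$ have $n\ge1$ controlled variables and $m$ optional constraints, and suppose all its subinstances are strongly bounded. Started from an admissible strategy, SOLVE finds an optimal one. The expected number of linear programs solved is at most $\exp\big(2\sqrt{n(1+\ln m)}\big)$.*

**Proof.** An attractive switch strictly increases the value: the old optimum remains feasible but is no longer a fixed point, so Lemma 3.1 applies. In particular, optimal strategies are stable.

By induction, $\sigma'$ is optimal in $G\setminus\{h\}$. If it is returned in step 3, it is stable in $G$, hence optimal by Theorem 4.2. Otherwise $v(\sigma'')>v(G\setminus\{h\})$. Then every optimal strategy of $G$ uses $h$, and deleting $g$ is harmless. This proves correctness.

The number of strategies evaluated equals the number of leaves of the recursion. Call a controlled variable *settled* if all strategies in $G$ of value at least $v(\sigma)$ agree on it. Settled variables remain settled in both recursive calls. Let $k$ be the number of unsettled variables, let $j=|G\setminus\sigma|$, and fix $\varepsilon>0$. We show by induction on $j$ that the expected number of leaves is at most
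$$(1+\varepsilon)^kC_j,\qquad\text{where } C_j=\prod_{l=1}^{j}\Big(1+\frac1{\varepsilon l}\Big).$$
This is clear for $j=0$. For $j>0$, both recursive calls have parameter $j-1$.

Fix an optimal strategy of $G$. List its constraints outside $\sigma$ as $h_1,\dots,h_q$, in nondecreasing order of $v(G\setminus\{h_i\})$. Their variables are unsettled. Step 4 is reached only if $h=h_i$ for some $i$. In that case $v(\sigma'')>v(G\setminus\{h_l\})$ for all $l\le i$, so the variables of $h_1,\dots,h_i$ are settled in the second call. The expectation is thus at most
$$C_{j-1}\Big((1+\varepsilon)^k+\frac1j\sum_{i\ge1}(1+\varepsilon)^{k-i}\Big)=(1+\varepsilon)^kC_j .$$
This is at most $\exp(\varepsilon n+(1+\ln m)/\varepsilon)$. Take $\varepsilon=\sqrt{(1+\ln m)/n}$. □

Both classes of Section 4.3 are closed under taking subinstances, so the theorem applies to them.

### 5.2 Strong Boundedness Is Not Inherited

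Corollary 4.8 of [2] is stated without a hypothesis on subinstances, but its argument needs stable strategies to be optimal in them. This can fail. Consider
$$x\le\min(5,\,y),\qquad y\le\max(0,\ 2x-1,\ x+1),$$
written in the notation of Section 2.3. The only admissible choice for MIN is $x\ge5$, so the instance is strongly bounded. Now delete $y\le x+1$. The strategy $y\le0$ becomes stable with value 0, while $y\le2x-1$ has value 14.

We do not prove a subexponential bound for such instances.

## 6 NP-Completeness of Integer and Univariate Systems

Theorems 7.1 and 7.8 of [2] drop strong boundedness. They assert NP ∩ coNP-membership for nonnegative integer coefficients, and for rational systems with one variable per right-hand side.

Both arguments certify a NO-instance by fixing a strategy of MIN in the primal system. A suitable strategy need not exist. The instance
$$x\le\min(1,\,y),\qquad y\le\max(0,\ 2x-2)$$
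has value 0, but the two choices of MIN leave the values 1 and $+\infty$. The next theorem shows that no other kind of certificate works either, unless NP = coNP.

**Theorem 6.1** *Deciding whether $opt(S)>-1$ is NP-complete for instances with integer constants in binary, at most one variable per right-hand side, and all nonzero coefficients equal to 1 except for a single 2. Hardness holds even when $opt(S)$ is promised to be finite.*

We reduce from PARTITION, which is NP-complete [7]: given positive integers $a_1,\dots,a_r$, are there signs $\delta_k\in\{\pm1\}$ with $\sum\delta_ka_k=0$?

PARTITION is also used in [5] for min-only *equations*, but the corresponding inequalities form a linear program, so that reduction does not apply here. Our gadget folds the line repeatedly, a familiar way to produce exponentially many linear pieces (see, e.g., [12]).

### 6.1 A Folding Gadget

Let $c_1,\dots,c_r>0$ satisfy $c_k\ge\sum_{j>k}c_j$ for all $k$. For real $t$, define
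$$
\begin{aligned}
u_0&=\max(t,0), & u_k&=\max(u_{k-1}-c_k,\ v_{k-1}+c_k),\\
v_0&=\min(t,0), & v_k&=\min(u_{k-1}-c_k,\ v_{k-1}+c_k).
\end{aligned}\tag{2}
$$
Let $B(c)$ be the set of all sums $2\sum_k\varepsilon_kc_k$ with $\varepsilon_k\in\{\pm1\}$.

**Lemma 6.2** *We have $u_k+v_k=t$ for all $k$. Moreover $2v_r\le t$, with equality exactly when $t\in B(c)$.*

**Proof.** Each step of (2) preserves the sum. The gaps $g_k=u_k-v_k$ satisfy $g_0=|t|$ and $g_k=|g_{k-1}-2c_k|$. Also $2v_r=t-g_r$, so it remains to determine when $g_r=0$.

Let $B_k$ be the set of sums $2\sum_{j>k}\varepsilon_jc_j$, so that $B_r=\{0\}$ and $B_0=B(c)$. Each $B_k$ is symmetric about 0. By the condition on $c_k$, the nonnegative part of $B_{k-1}$ is $2c_k+B_k$. Hence $g_k\in B_k$ if and only if $g_{k-1}\in B_{k-1}$. It follows that $g_r=0$ if and only if $t\in B(c)$. □

### 6.2 The Reduction

**Proof of Theorem 6.1.** For membership in NP, guess $\sigma$ and solve $S(\sigma)$.

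For hardness, put
$$A=\sum_k a_k,\qquad c_k=2^{r-k}A,\qquad c'_k=c_k+a_k .$$
Since $c_k-\sum_{j>k}c_j=A$, both sequences meet the condition of Section 6.1. A common element of $B(c)$ and $B(c')$ corresponds to signs with
$$\sum_k\delta_ka_k=\sum_k(\varepsilon_k-\delta_k)c_k .$$
The right side is a multiple of $2A$ and the left has absolute value at most $A$, so both vanish. Conversely, any partition $\delta$ solves this equation with $\varepsilon=\delta$. Thus $T=B(c)\cap B(c')$ is nonempty exactly when a partition exists.

Build $S$ from two copies of (2) sharing the variable $t$. One copy uses $c$, and the other uses $c'$ and primed variables. Replace each $=$ by $\le$, and add
$$s\le\min(v_r,\,v'_r),\qquad t\le\max(2s,\,-1).$$
The controlled variables are those bounded by a maximum.

Fix $t$. By monotonicity, every gadget variable is at most its value in (2), and all can take these values together. By Lemma 6.2, $t$ therefore extends to a primal point exactly when $t\le-1$ or $t\in T$. The objective at such a point is at most
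$$t+\tfrac12t+2(r+1)t=\big(2r+\tfrac72\big)t,$$
and this bound is attained when $t\in T$.

The set $T$ is finite and symmetric about 0. So $opt(S)$ is finite, is at least 0 if $T\ne\emptyset$, and is less than $-1$ otherwise. □

**Remark.** If constant right-hand sides are disallowed in the rational univariate class, add a variable $o$ with $o\le o/2$, and replace each constant right-hand side $w$ by $o+w$. The value does not change. □

**Remark.** Without the option $t\le-1$, the system is feasible exactly when a partition exists. Each constraint $x_i\le F_i(x)$ is preserved by coordinatewise maxima. Hence satisfiability of max-closed semilinear constraints with binary constants is NP-hard. Its complexity was left open in [3]. □

## 7 Conclusions

For strongly bounded instances, duality and the optimality of stable strategies both follow from tightness and comparison. Two questions are not settled here.

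1. Does the bound of Theorem 5.1 hold, for some algorithm, when only $S$ itself is strongly bounded?
2. The reduction of Section 6 uses exponentially large constants. Does the class in Theorem 6.1 remain hard when the constants are written in unary?
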